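# Feature screening conditional on significant variables in sparse index models with unknown link

Claude

*Autonomous unpublished manuscript*

**Abstract** We quantify what is gained by conditioning on significant variables when $p$ predictors are screened. The response depends on a fixed number of linear indices through a fixed, unknown link. Suppose that the conditioning variables are normal, are independent of the other predictors, and load nondegenerately on all indices. Then one pass of conditional screening recovers the active set from $O(b_{\min}^{-2}\log p)$ observations, where $b_{\min}$ is the smallest nonzero loading. This holds for independent normal predictors and every link without a redundant index. Under a spectral condition on the link, it also holds for independent sub-Gaussian predictors. No marginal signal condition is assumed.

For a single index and independent normal predictors, we give an explicit sample size for every link and every coefficient vector. Iterated conditional screening attains it in time linear in $p$, without knowing the link. When the link has finite Fisher information and $p$ is large enough, it is matched up to constants by lower bounds for low-degree polynomials and statistical query algorithms.

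**Keywords** Conditional screening · Sure screening property · Multi-index model · Generative exponent · Computational lower bound

## 1 Introduction

When predictors vastly outnumber observations, analysis usually starts by discarding most of them with a cheap statistic. Fan and Lv (2008) did this with the Pearson correlation. Zhu et al. (2011) allowed a multi-index model with an unspecified link, and Li et al. (2012) used distance correlation.

Often a few predictors are already known to matter. Barut et al. (2016) screened conditionally on them in generalized linear models, and Liu et al. (2014) did so in varying coefficient models. Liu and Wang (2018) removed the model by using the conditional distance correlation of Wang et al. (2015), and their simulations show a large gain from conditioning. Their theorem, however, assumes that every active predictor has a large conditional utility. It leaves open when that is true, how large the gain is, and whether another fast method could do better.

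These questions are sharpest when the link hides the marginal effects. In a normal single-index model, the degree of hiding is an integer $k\ge1$, the generative exponent of Damian et al. (2024). With $s$ equal coefficients, about $s\log p$ observations identify the active set, and for $k=1$ fast methods attain this order (Neykov et al. 2016). For general $k$ and $s=o(\sqrt p)$, Chen et al. (2025) found a threshold of $s^k$, up to logarithms, for statistical query algorithms.

We prove three results for index models with a fixed link.

First, significant variables can remove this gap. Suppose they are normal, are independent of the other predictors, and load nondegenerately on every index. Then a simple conditional utility has the same order as the covariance between a predictor and the unobserved indices. The other predictors may be normal with any correlation. Under a spectral condition on the link, they may instead be independent and sub-Gaussian.

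Second, consider one index of unit variance and independent normal predictors. Let $t_0$ be the variance contributed by the known variables, and let $\beta_1\ge\dots\ge\beta_s>0$ be the absolute values of the other nonzero coefficients. Iterated conditional screening succeeds with

$$n\asymp\frac{\log p}{\Delta},\qquad \Delta=\min_{1\le m\le s}\beta_m^2\,t_m^{k-1},\qquad t_m=t_0+\beta_1^2+\dots+\beta_m^2. \tag{1}$$

For links with finite Fisher information and large $p$, we prove matching lower bounds for each coefficient vector separately. They concern statistical queries and low-degree polynomials, not all polynomial-time algorithms.

Third, with independent normal predictors, suppose that $h\ge1$ unknown strong predictors are needed to complete the rank of the known ones. The first result then holds at a cost of order $p^h$, up to factors polynomial in $n$. This exponent is optimal for statistical query algorithms.

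Several earlier ideas are close to these results. Cornacchia et al. (2025) showed that a random shift of the predictors makes single-index models easy. Our first result rests on the same mechanism, with the shift supplied by the known variables, much like the special regressor of Lewbel (2000). Damian et al. (2025) condition on previously learned directions in dense multi-index models. Wu and Rebeschini (2021) showed that one large coefficient helps in sparse phase retrieval. For sparse principal components, Xu et al. (2025) gave an upper bound analogous to the case $k=2$ of (1). Joshi et al. (2024) determined query exponents when the sparsity is fixed. We are not aware of an earlier threshold that covers every such link and every coefficient vector.

Section 2 gives the procedures and the theorems, and Sect. 3 works out examples. The full regularity conditions and all proofs are in the Appendix.

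## 2 Independence screening using conditional scores

### 2.1 The methodology

Let $Y\in\mathbb R$ be the response, $W\in\mathbb R^q$ the known significant variables, and $\mathbf X\in\mathbb R^p$ the other predictors. Write $U=(W^\top,\mathbf X^\top)^\top$. We observe $n\le p$ independent copies of $(Y,U)$, where

$$P(Y\le y\mid U)=G_y(Z),\qquad Z=\Theta^\top U=A^\top W+B^\top\mathbf X\in\mathbb R^r .$$

The *link* $(G_y)$ is an unknown conditional distribution function. It need not be smooth or monotone in $Z$. The link, $q$ and $r$ are fixed, while $p$, $A$ and $B$ may change with $n$. With $b_j^\top$ the $j$th row of $B$, put

$$\mathcal M_*=\{j:b_j\ne0\},\qquad s=|\mathcal M_*|\ge1,\qquad b_{\min}=\min_{j\in\mathcal M_*}\|b_j\|.$$

Condition (C1) is assumed throughout. It says that $W$ is standard normal and independent of $\mathbf X$, that the $X_j$ and $Z$ are standardized, and that no direction of $Z$ is redundant. Constants $c,C,n_0$ may depend on the link and on the fixed parameters of each statement, but not on $n$, $p$, $A$ or $B$.

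Let $f=\cos+\sin$. For $\|v\|\le1$, define the score vector

$$T(v,y)=E\big[I(Y\le y)\{Uf(v^\top U)-vf'(v^\top U)\}\big].$$

Let $T_j$ be its coordinate for $X_j$, and let $\hat T$ be the corresponding sample mean. Scores of this form were used by Blanchard et al. (2006) in non-Gaussian component analysis. When $v=(\omega,0)$ involves only $W$,

$$T_j(v,y)=E\big[f(\omega^\top W)\operatorname{cov}\{X_j,I(Y\le y)\mid W\}\big].$$

Thus $T_j$ measures dependence conditional on $W$, and it needs no bandwidth.

For each dimension of $\omega$, fix an enumeration of the rational pairs $(\omega,y)$ with $\|\omega\|\le1$. Let $\mathcal D_n$ consist of its first $n$ terms. Put $\lambda_n=C_0\sqrt{\log p/n}$, where $C_0$ is a large constant that does not depend on the link. We consider three procedures.

*Conditional score screening (CS-SIS).* Select

$$\hat{\mathcal M}=\Big\{j:\max_{(\omega,y)\in\mathcal D_n}|\hat T_j((\omega,0),y)|>\lambda_n\Big\}.$$

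*CS-SIS of order $h$.* Say that $j$ passes given $J$ if $|\hat T_j(v,y)|>\lambda_n$ for some $(\omega,y)\in\mathcal D_n$, where $v$ equals $\omega$ on the coordinates of $(W,X_J)$ and is zero elsewhere. First collect every $j$ that passes given some $J\ni j$ with $|J|\le h$. Then select every $j$ that passes given some set of at most $h$ collected predictors.

*Iterated CS-SIS.* Here $\omega$ is scalar. Let $\mathcal V_m$ be the set of vectors in the unit ball with at most $m$ nonzero $\mathbf X$-coordinates. Steps 1 and 2 use one half of the sample, and step 3 uses the other.

1. Let $v_1$ be the coordinate vector $e$ that maximizes $\max_{\mathcal D_n}|e^\top\hat T(\omega e,y)|$.
2. For $m=1,2,4,\ldots$ with $m\le n$, let $v_{2m}$ be the unit vector $u\in\mathcal V_{2m}$ that maximizes $\max_{\mathcal D_n}|u^\top\hat T(\omega v_m,y)|$.
3. Select $\hat{\mathcal M}=\{j:\max_m\max_{\mathcal D_n}|\hat T_j(\omega v_m,y)|>\lambda_n\}$.

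For each $(\omega,y)$, step 2 keeps the $W$-scores and the $2m$ largest other scores, as in the truncated power method (Yuan and Zhang 2013). Each round conditions on the scalar $v_m^\top U$, so the dimension of conditioning never grows. The total cost is $O(n^2p\log n)$.

### 2.2 Sure screening property

Let $\gamma_j=\operatorname{cov}(Z,X_j)$. This equals $b_j$ when the predictors are independent.

**Theorem 1** *Assume (C2): either $\mathbf X$ is normal with any correlation matrix, or its coordinates are independent and sub-Gaussian and the link satisfies the spectral condition. Suppose $A^\top A\succeq\sigma^2I_r$ for a fixed $\sigma>0$. Then for $n\ge n_0$ and every $j$,*

$$c\|\gamma_j\|\le\max_{(\omega,y)\in\mathcal D_n}|T_j((\omega,0),y)|\le C\|\gamma_j\|. \tag{2}$$

*With probability at least $1-1/p$, CS-SIS satisfies*

$$\{j:\|\gamma_j\|\ge C\lambda_n\}\subset\hat{\mathcal M}\subset\{j:\|\gamma_j\|\ge c\lambda_n\}.$$

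Up to constants, CS-SIS therefore behaves like correlation screening with the indices $Z$ observed.

**Corollary 1** *Under the conditions of Theorem 1 with independent predictors, $P(\hat{\mathcal M}=\mathcal M_*)\ge1-1/p$ whenever $n\ge Cb_{\min}^{-2}\log p$. In particular, $b_{\min}^2\ge n^{-\kappa}$ with $0\le\kappa<1$ allows $\log p=o(n^{1-\kappa})$.*

If the known variables do not reach every index, strong unknown predictors can complete them.

**Theorem 2** *Let $\mathbf X\sim N(0,I_p)$, and fix $h\ge1$ and $\sigma>0$. Suppose $A^\top A+\sum_{j\in J}b_jb_j^\top\succeq\sigma^2I_r$ for some unknown $J$ with $|J|\le h$. If $n\ge Cb_{\min}^{-2}\log p$, then with probability at least $1-1/p$, CS-SIS of order $h$ returns $\mathcal M_*$ after computing $O(np^h+n^{h+1}p)$ sample means.*

For a single index we can drop every assumption on the strength of $W$, and $q=0$ is allowed. Let $H_l$ be the orthonormal Hermite polynomials. The generative exponent is

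$$k=\min\{l\ge1:E(H_l(Z)\mid Y)\not\equiv0\},$$

which is finite by (C1). Put $t_0=\|A\|^2$ and define $\beta_m$, $t_m$ and $\Delta$ as in (1).

**Theorem 3** *Let $r=1$ and $\mathbf X\sim N(0,I_p)$. If $n\ge C\Delta^{-1}\log p$, iterated CS-SIS returns $\mathcal M_*$ with probability at least $1-1/p$. If exhaustive search is allowed, $n\ge C\beta_s^{-2}\log p$ suffices.*

*Remark 1* Theorem 1 extends to predictors that depend linearly on $W$. Suppose we observe $X_j+\delta_j^\top W$ with $\delta_j$ unknown, and use its least squares residuals on $W$ in place of $X_j$. Each score changes by at most $\sqrt{2/n}$ times the norm of a projection of the $j$th column. This projection has rank $q$ and is independent of that column. The change is therefore $O(\sqrt{\log p/n})$ uniformly in $j$, and a larger $C_0$ absorbs it.

### 2.3 Lower bounds

In this section the link and the values of the coefficients may be known. Only the labels of the predictors are unknown.

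**Theorem 4** *Let $\mathbf X\sim N(0,I_p)$, and let the link have finite Fisher information $\mathcal I$ as in (C4).*

*(a) For any procedure that selects at most $d\le p-s$ predictors, there is a relabelling under which*

$$P(\mathcal M_*\subset\hat{\mathcal M})\le\frac{n\mathcal Ib_{\min}^2/2+\log2}{\log\{(p-s+1)/d\}}.$$

*(b) Let $r=1$. Suppose one test is applied to the observations of $(X_j,Y)$ for each $j$, and that it retains an inactive predictor with probability at most $\alpha<1$. Then it retains the weakest active predictor with probability at most $(Cn\beta_s^{2k}+\log2)/\log(1/\alpha)$. For tests based on $(X_j,Y,W)$, the same holds with $\beta_s^2(t_0+\beta_s^2)^{k-1}$ in place of $\beta_s^{2k}$.*

Under these assumptions, part (a) shows that the sample sizes in Corollary 1 and Theorem 2 have the optimal order when $s,d\le p^{1-\epsilon}$. Part (b) covers threshold rules based on distance correlation and on conditional distance correlation.

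A statistical query algorithm (Kearns 1998) adaptively submits functions $\phi(Y,U)$ with values in $[0,1]$. An oracle of tolerance $\tau$ may return any $a\ge0$ with $|\sqrt a-\sqrt{E\phi}|\le\tau$. This is the variance-sensitive oracle in the form of Feldman (2017). Sample means answer polynomially many fixed queries with $\tau$ of order $\sqrt{\log p/n}$. A second standard proxy for efficient computation is the class of polynomials of degree $O(\log p)$ (Kunisky et al. 2019).

**Theorem 5** *Let $\mathbf X\sim N(0,I_p)$. In (a) and (b), let $r=1$, let the link have finite Fisher information, and fix an integer $M\ge1$.*

*(a) Suppose $p\ge2s$ and $\tau^2\ge C\Delta$. For any algorithm that makes $N$ queries and selects at most $d$ predictors, there are a relabelling and an oracle of tolerance $\tau$ such that*

$$P(\mathcal M_*\subset\hat{\mathcal M})\le\frac{2d}p+N\Big(\frac{C}{p\Delta^5}\Big)^{M+1}.$$

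*(b) Fix $0<\epsilon<1$. Suppose $p$ is large, $s^2\le p^{1-\epsilon}$ and $n\le c\Delta^{-1}\log p$. Then at least one of the following holds.*

- *Every procedure that selects at most $\sqrt p$ predictors has $P(\mathcal M_*\subset\hat{\mathcal M})\le1/2$ under some relabelling.*
- *Some nonempty $\mathcal H\subset\mathcal M_*$ is invisible to low-degree polynomials, in the following sense. Under $\mathbb P$, place the members of $\mathcal H$ at random among the columns not occupied by the other active predictors. Under $\mathbb Q$, replace all those columns by independent standard normal noise. If $F\in L^2(\mathbb Q)$ has degree at most $M\log p$ in those columns, with coefficients that are arbitrary functions of the remaining data, then*
$$|E_{\mathbb P}F-E_{\mathbb Q}F|\le2p^{-\epsilon/4}\operatorname{sd}_{\mathbb Q}(F).$$

*(c) For every $q\ge0$ and $h\ge1$ there is a model satisfying the hypotheses of Theorem 2, with $r=q+h$ and $\sigma=b_{\min}=1$, in which the probability in (a) is at most $d/p+N\{128h/(p\tau^4)\}^h$ for every $\tau>0$.*

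*Remark 2* If $p\ge\Delta^{-6}$, part (a) rules out any prescribed polynomial number of queries once $\tau^2\ge C\Delta$. Conversely, iterated CS-SIS can be run with an oracle when $\tau^2\le c\Delta$. To see this, cut the positive and negative parts of each score into layers of height one. A layer with mean $\mu$ is returned within $2\tau\sqrt\mu+\tau^2$. By the normal tails, the first $\lceil1/\tau\rceil$ layers give the score within $C\tau$. This accuracy is all that the proof of Theorem 3 uses, with $\tau^{-2}$ in the role of $n$ and a threshold of order $\tau$. So the critical tolerance has exactly the order $\sqrt\Delta$.

## 3 Examples

The first two examples have one index and independent normal predictors. Every $k$ occurs among links satisfying all our conditions. Take $P(Y=1\mid Z)=1/2+\chi(Z)$ for a binary $Y$, where $\chi$ is smooth, compactly supported, bounded by $1/4$, and orthogonal to $H_1,\dots,H_{k-1}$ but not to $H_k$.

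*Example 1* Let the $s$ unknown coefficients be equal and let $t_0\le1/2$. Then (1) becomes

$$n\asymp s\,(t_0+1/s)^{1-k}\log p .$$

For $t_0=1/2$, one conditional pass needs order $s\log p$ observations, while every unconditional marginal threshold rule needs order $s^k\log p$. If $W$ is discarded, the remaining data follow a single-index model with the same $k$. Theorem 5 then gives the order $s^k\log p$ for both classes of algorithms. Conditioning on one variable thus saves a factor $s^{k-1}$.

*Example 2* Let $q=0$ and $\beta_m^2\propto m^{-a}$ with $0\le a<1$. Then $\beta_m^2t_m^{k-1}\asymp m^{-1}(m/s)^{k(1-a)}$, so

$$n\asymp s^{\max\{1,\;k(1-a)\}}\log p .$$

The gap to exhaustive search disappears exactly when $a\ge1-1/k$, although no predictor carries a fixed share of the variance. Marginal threshold rules still need order $s^k\log p$.

*Example 3* The spectral condition cannot be dropped for nonnormal predictors. Let $X_1,X_2$ be independent random signs, $Z=(\sqrt2W+X_1+X_2)/2$ and $P(Y=1\mid Z)=(1+\cos\pi Z)/2$. Since $\cos\pi Z=-X_1X_2\cos(\pi W/\sqrt2)$, each $X_j$ is independent of $(Y,W)$.

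## Appendix

The conditions used above are as follows.

(C1) $W\sim N(0,I_q)$ is independent of $\mathbf X$. Each $X_j$ has mean 0 and variance 1, and $\operatorname{cov}(Z)=I_r$. No unit vector $e$ satisfies $\partial_eG_y=0$, in the sense of distributions, for all $y$.

(C2) One of the following holds. (a) $\mathbf X$ is normal. (b) The $X_j$ are independent, $E\exp(X_j^2/K^2)\le2$ for a fixed $K$, and no nonzero real-analytic function on $\mathbb R^r$ vanishes on the supports of the Fourier transforms of all the $G_y$.

(C3) $\mathbf X\sim N(0,I_p)$.

(C4) Given $Z=z$, $Y$ has a density $g(y\mid z)$ with respect to a $\sigma$-finite measure $\nu$. The function $\sqrt{g(y\mid\cdot)}$ is continuously differentiable, and $\mathcal I=4\int E\|\nabla_z\sqrt{g(y\mid Z)}\|^2\nu(dy)<\infty$.

The spectral condition in (C2b) holds if some difference $G_y-G_{y'}$ is integrable and not almost everywhere zero. For $r=1$ it also holds if some $G_y$ has bounded variation and is not almost everywhere constant. In both cases the supports cover an open set.

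The summands of $u^\top\hat T(v,y)$ are bounded by $\sqrt2(|u^\top U|+1)$ when $\|u\|,\|v\|\le1$. The sub-Gaussian Hoeffding inequality therefore gives, for fixed $u,v,y$,

$$P\big(|u^\top\{\hat T(v,y)-T(v,y)\}|>C\sqrt{x/n}\big)\le2e^{-x}. \tag{3}$$

This holds for all such $u$ under (C3), and for coordinate vectors $u$ under (C2). The constant does not depend on the link.

*Proof of Theorem 1* The proof has three steps.

**Step 1. A representation of the score.** Let $\varphi_A$ be the $N(0,A^\top A)$ density and put $A^+=A(A^\top A)^{-1}$. Conditioning on $A^\top W$ gives

$$F(z):=E\{G_y(A^\top W+z)f(\omega^\top W)\}=\int G_y(x+z)\psi(x)\,dx,$$

$$\psi(x)=\varphi_A(x)\,f(\omega^\top A^+x)\exp\{-\omega^\top(I-A^+A^\top)\omega/2\}.$$

Hence $\nabla F(z)=-\int G_y(x+z)\nabla\psi(x)dx$. On the compact set $\sigma^2I\preceq A^\top A\preceq I$, $\|\omega\|\le1$, the map $(A,\omega)\mapsto\nabla\psi$ is continuous into $L^1$. So $\nabla F$ is continuous in $z$, uniformly bounded, and continuous in $(A,\omega)$ for the supremum norm.

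By independence, $T_j((\omega,0),y)=E\{X_jF(B^\top\mathbf X)\}$. We claim that

$$T_j((\omega,0),y)=\gamma_j^\top\int\nabla F\,d\mu_j \tag{4}$$

for a law $\mu_j$ that does not depend on $(\omega,y)$ and lies in a fixed weakly compact family $\mathcal K$.

Under (C2a), this is Stein's identity with $\mu_j$ the law of $B^\top\mathbf X$. The family $\mathcal K$ consists of the centered normal laws with covariance at most $I$.

Under (C2b), let $X_j^*$ have the zero-bias law of $X_j$, defined by $E\{X_j\phi(X_j)\}=E\phi'(X_j^*)$ (Goldstein and Reinert 1997). Then (4) holds with $\mu_j$ the law of $b_jX_j^*+\sum_{l\ne j}b_lX_l$, the summands being independent. We have $B^\top B\preceq I$, and $Ee^{aX_j^*}=E\{X_j(e^{aX_j}-1)\}/a$ is bounded for $|a|\le\sqrt r$. Since $e^{\|z\|}\le\sum_{a\in\{\pm1\}^r}e^{a^\top z}$, it follows that $\int e^{\|z\|}d\mu_j\le C$. Take for $\mathcal K$ all laws obeying this bound.

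The upper bound in (2) follows from (4).

**Step 2. The scores do not all vanish.** Fix $A$, a unit vector $e$ and $\mu\in\mathcal K$. Suppose that $\int\partial_eF\,d\mu=0$ for all rational $(\omega,y)$ with $\|\omega\|\le1$. By continuity in $\omega$ and right continuity in $y$, this extends to all real $y$ and all $\|\omega\|\le1$.

Put $\bar G_y(x)=\int G_y(x+z)\mu(dz)$. Taking $\omega=\pm A\xi$ gives

$$\int\bar G_y(x)\,\partial_e\{\varphi_A(x)e^{i\xi^\top x}\}\,dx=0 \tag{5}$$

for small $\xi$. The left side is entire in $\xi$, so it vanishes identically. Up to sign, it is the Fourier transform of $\varphi_A\partial_e\bar G_y$. Thus $\partial_e\bar G_y=0$.

The characteristic function $\phi_\mu$ of $\mu$ is real-analytic with bounded derivatives, and $\phi_\mu(0)=1$. Taking Fourier transforms yields the distributional identity

$$(e^\top\xi)\,\phi_\mu(\xi)\,\widehat{G_y}(\xi)=0\quad\text{for all }y.$$

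Under (C2a), $\phi_\mu$ has no zeros, so $\partial_eG_y=0$, contrary to (C1). Under (C2b), the nonzero analytic function $(e^\top\xi)|\phi_\mu(\xi)|^2$ vanishes on the support of every $\widehat{G_y}$, which is again a contradiction.

**Step 3. Compactness and concentration.** For each rational $(\omega,y)$, the triples $(A,e,\mu)$ with $\int\partial_eF\,d\mu\ne0$ form an open set. By Step 2 these sets cover a compact space, so the first $n_0$ of them cover it. The function $\max_{\mathcal D_{n_0}}|\int\partial_eF\,d\mu|$ is then continuous and positive, hence at least some $c>0$. With (4), this proves (2).

By (3) and a union bound, all $np$ scores are estimated within $\lambda_n/2$ with probability at least $1-1/p$. The two inclusions follow, and so does Corollary 1. □

*Proof of Theorem 2* Under (C3), $\Theta$ has orthonormal columns. With $\xi=\Theta^\top v$, the variable $v^\top U-\xi^\top Z$ is independent of $Z$, so

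$$e^{\|v\|^2/2}E\{G_y(Z)e^{iv^\top U}\}=e^{\|\xi\|^2/2}E\{G_y(Z)e^{i\xi^\top Z}\}. \tag{6}$$

Differentiate in $v$, divide by $i$, and add the real and imaginary parts. With $\varphi$ the standard normal density, this gives

$$T(v,y)=e^{-\|v\|^2/2}\,\Theta\,\Gamma_y(\Theta^\top v),\qquad \Gamma_y(\xi)=-e^{\|\xi\|^2/2}\int G_y(z)\nabla_z\{\varphi(z)f(\xi^\top z)\}dz. \tag{7}$$

In particular, $T_j$ vanishes identically for inactive $j$.

We may assume $J\subset\mathcal M_*$. Let $A_J$ be $A$ with the rows $b_j^\top$, $j\in J$, appended. The score of $j$ given $J$ is $e^{-\|\omega\|^2/2}b_j^\top\Gamma_y(A_J^\top\omega)$.

Suppose $e^\top\Gamma_y(A_J^\top\omega)=0$ for a unit vector $e$ and all rational $(\omega,y)$. Since $A_J^\top$ is onto, $e^\top\Gamma_y$ vanishes near zero for every $y$. The argument following (5) then gives $\partial_eG_y=0$, contrary to (C1). Compactness in $(A_J,e)$, as in Step 3 above, shows that the largest absolute score of $j$ given $J$ is at least $c\|b_j\|$.

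By (3), all $O(np^{h+1})$ possible scores are estimated within $\lambda_n/2$ with probability at least $1-1/p$. On that event no inactive predictor passes, all of $J$ is collected, and every active predictor passes given $J$. The count of sample means follows from $s\le r/b_{\min}^2\le n$. □

*Proof of Theorem 3* Here $\Theta$ is a unit vector. Put $t_m=1$ for $m\ge s$, so that $\max_{u\in\mathcal V_m}|u^\top\Theta|=\sqrt{t_m}$. Note that $\Delta\le\beta_s^2\le1/s$, and hence $s\le n$.

**Step 1. The size of the scores.** Let $c_l(y)=E\{G_y(Z)H_l(Z)\}$. The right side of (6) equals $\sum_lc_l(y)(i\xi)^l/\sqrt{l!}$. Therefore

$$\Gamma_y(\xi)=\sum_{l\ge k}\pm\frac{l}{\sqrt{l!}}\,c_l(y)\,\xi^{l-1}.$$

We have $|c_l(y)|\le1$, and $c_k(y_0)\ne0$ for some rational $y_0$. For a small rational $\omega_0>0$, the first term dominates $\Gamma_{y_0}(\omega_0\rho)$ uniformly over $|\rho|\le1$. Consequently, for $n\ge n_0$,

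$$c_*|\rho|^{k-1}\le\Gamma^*(\rho):=\max_{\mathcal D_n}e^{-\omega^2/2}|\Gamma_y(\omega\rho)|\le C_*|\rho|^{k-1}. \tag{8}$$

For a unit vector $v$, (7) gives $\max_{\mathcal D_n}|u^\top T(\omega v,y)|=\Gamma^*(v^\top\Theta)\,|u^\top\Theta|$.

**Step 2. A uniform error bound.** We show that with probability at least $1-1/(2p)$, for all $m\ge1$, all $u,v\in\mathcal V_m$ and all $y$ occurring in $\mathcal D_n$,

$$|u^\top\{\hat T(v,y)-T(v,y)\}|\le\varepsilon_m:=C\sqrt{m\log p/n}. \tag{9}$$

The set $\mathcal V_m$ has a $p^{-3}$-net of size at most $e^{Cm\log p}$. On these nets, (9) follows from (3) and a union bound, with failure probability at most $1/(4p)$.

Each summand is Lipschitz in $(u,v)$ with constant $C(1+\|U\|^2)$. By Markov's inequality, the sample mean of this constant exceeds $Cp^2$ with probability at most $1/(4p)$. Passing to the net thus costs at most $C/p$, which is absorbed in $\varepsilon_m$.

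For $m\le s$ we have $t_m^k\ge m\beta_m^2t_m^{k-1}\ge m\Delta$. Given any $\eta>0$, a large enough constant in the theorem therefore ensures

$$\varepsilon_{2m}\le\eta\,t_m^{k/2}\qquad(1\le m\le s). \tag{10}$$

**Step 3. Growth of the correlation.** Put $\rho_m=|v_m^\top\Theta|$. Some coordinate of $\Theta$ has square at least $t_1/(q+1)$. By (8), (9) and the choice of $v_1$,

$$C_*\rho_1^k\ge c_*\{t_1/(q+1)\}^{k/2}-2\varepsilon_1 .$$

For small $\eta$, this gives $\rho_1\ge c'\sqrt{t_1}$, where $c'\le1/2$ does not depend on $\eta$.

Now suppose $m\le s$ and $\rho_m\ge c'\sqrt{t_m}$. The choice of $v_{2m}$ gives $\Gamma^*(v_m^\top\Theta)\rho_{2m}\ge\Gamma^*(v_m^\top\Theta)\sqrt{t_{2m}}-2\varepsilon_{2m}$. By (8) and (10),

$$\rho_{2m}\ge\sqrt{t_{2m}}-\frac{2\eta}{c_*c'^{\,k-1}}\sqrt{t_m}\ge\tfrac12\sqrt{t_{2m}}$$

when $\eta$ is small. By induction, $\rho_m\ge1/2$ at the first power of two exceeding $s$.

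**Step 4. The final pass.** Condition on the first half of the sample. By (3), every score in the final pass is estimated within $\lambda_n/2$ with probability at least $1-1/(2p)$. Inactive predictors have score zero. By (8) and Step 3, each active predictor has some absolute score of at least $c\beta_s\ge c\sqrt\Delta\ge2\lambda_n$. Hence $\hat{\mathcal M}=\mathcal M_*$.

For exhaustive search, choose the unit vector $v_m\in\mathcal V_m$ to maximize $\max_{\mathcal D_n}|v^\top\hat T(\omega v,y)|$. At the power of two with $s<m\le2s$, (8) and (9) give $C_*\rho_m^k\ge c_*-2\varepsilon_m$. This is at least $c_*/2$ when $n\ge C\beta_s^{-2}\log p$, because $s\le\beta_s^{-2}$. The final pass then succeeds as before. □

The lower bounds need three lemmas. We use the following consequence of the Hermite generating function. If $\mathbf N$ is standard normal, $e$ is a unit vector and $\alpha$ is a multi-index, then

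$$E\{H_\alpha(\mathbf N)\mid e^\top\mathbf N\}=\sqrt{|\alpha|!/\alpha!}\;e^\alpha H_{|\alpha|}(e^\top\mathbf N). \tag{11}$$

A signed measure with a finite exponential moment is determined by its moments. If its Hermite coefficients are square summable, its density relative to the normal law is therefore its Hermite series. This justifies Parseval's identity below.

**Lemma 1** *Let $r=1$ and $Z=\sqrt t\,V+\sqrt{1-t}\,V'$, where $V,V'$ are independent standard normal, $t\le1/2$, and $Y$ depends on them only through $Z$. Put $\mu_l=E[\{E(H_l(V')\mid Y,V)\}^2]$. Then for $0\le x\le1/2$,*

$$\Psi_t(x):=\sum_{l\ge1}\mu_lx^l\le Cx(t+x)^{k-1}.$$

*Proof* Since $\mu_l\le1$, the terms with $l\ge k$ sum to at most $2x^k$. It remains to show that $\mu_l\le Ct^{k-l}$ for $1\le l<k$.

Let $E_0$ denote expectation under the product of the laws of $Y$ and $V$. Let $D_l$ be the density, relative to this product, of the signed measure $E\{H_l(V');(Y,V)\in\cdot\}$. By (11),

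$$E\{H_i(V)H_l(V')\mid Y\}=\binom{i+l}{l}^{1/2}t^{i/2}(1-t)^{l/2}\,E\{H_{i+l}(Z)\mid Y\}.$$

This vanishes for $1\le i+l<k$. Parseval's identity gives

$$E_0D_l^2\le\sum_{i\ge k-l}\binom{i+l}lt^i\le Ct^{k-l},\qquad E_0(D_0-1)^2\le2t^k .$$

Since $D_0$ is the density of $(Y,V)$, Chebyshev's inequality gives $P(D_0<1/2)\le4t^k$. Finally, Jensen's and Hölder's inequalities give

$$\mu_l=E_0(D_l^2/D_0)\le2E_0D_l^2+E\{H_l(V')^2;D_0<1/2\}\le Ct^{k-l}+C(4t^k)^{1-1/k}.$$

The last term is $O(t^{k-1})$, and $t^{k-1}\le t^{k-l}$. □

**Lemma 2** *Assume (C3) and (C4). Let $R$ and $J$ be disjoint sets of coordinates of $U$. Let $t$ and $u$ be the sums of squares of the entries of $\Theta$ in the rows $R$ and $J$, respectively. The mutual information between $U_J$ and $(Y,U_R)$ is at most $\mathcal Iu/2$. If $r=1$, it is also at most $Cu(t+u)^{k-1}$.*

*Proof* For the first bound, enlarge $R$ to the complement of $J$, which can only increase the information. The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $\operatorname{Ent}(\phi^2)\le2E\|\nabla\phi\|^2$. Apply it in $U_J$ to $\phi=\sqrt{g(y\mid\Theta^\top U)}$, and integrate over $U_R$ and $y$.

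The second bound follows from the first if $t+u>1/4$. Otherwise, let $V$ and $V'$ be the standardized parts of $Z$ inside and outside $R$. If $t=0$, take for $V$ an independent normal variable. By (11) and Parseval's identity, the $\chi^2$ divergence of the joint law from the product law is $\Psi_t\{u/(1-t)\}$. This bounds the mutual information, and Lemma 1 applies. □

*Proof of Theorem 4* For any laws $P,Q$ and any event $E$,

$$P(E)\log\{1/Q(E)\}\le\operatorname{KL}(P\|Q)+\log2. \tag{12}$$

For (a), let $P_j$ put the weakest active predictor in position $j$, one of the $p-s+1$ available positions. Let $Q$ replace that column by independent noise. The law $Q$ does not depend on $j$, so some $j$ has $Q^n(j\in\hat{\mathcal M})\le d/(p-s+1)$. By Lemma 2, $\operatorname{KL}(P_j^n\|Q^n)\le n\mathcal Ib_{\min}^2/2$. Now apply (12).

For (b), apply (12) to the data seen by the test for the weakest active predictor and for an inactive one. Bound the divergence by Lemma 2, with $R$ empty or equal to the coordinates of $W$. □

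The next lemma uses neither normality nor an index structure. It shows that, for large $p$, a query almost never involves more than $M$ hidden predictors at once.

**Lemma 3** *Under $Q$, let $X_1,\dots,X_{p'}$ be i.i.d. and independent of the other observed variables $O$. Let $P$ be a law of $(O,X_1,\dots,X_{s'})$ with density $L$ relative to the corresponding marginal of $Q$. For an injection $\pi:\{1,\dots,s'\}\to\{1,\dots,p'\}$, let $P_\pi$ move these predictors to positions $\pi(1),\dots,\pi(s')$ and fill the other positions with independent draws as under $Q$. Suppose that*

1. *for all $J\subset\{1,\dots,s'\}$ with $|J|\le M$, the laws of $(O,X_J)$ under $P$ and $Q$ satisfy $\int(\sqrt{dP}-\sqrt{dQ})^2\le\tau^2/4$;*
2. *$P(L>\Lambda)\le\tau^2/8$.*

*Consider any algorithm that makes $N$ queries and selects at most $d$ predictors. There are oracles of tolerance $\tau$ such that, for uniformly random $\pi$,*

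$$\Pr\{\pi(1)\in\hat{\mathcal M}\}\le\frac d{p'}+N\Big(\frac{64\Lambda s'}{p'\tau^4}\Big)^{M+1}.$$

*Proof* Fix a query $\phi$, and write $\phi_S=E_Q(\phi\mid O,X_S)$. The Hoeffding decomposition, conditional on $O$, gives orthogonal components $\phi^{=D}$ with $\phi_S=\sum_{D\subset S}\phi^{=D}$. The weights $w(D)=E_Q(\phi^{=D})^2$ sum to at most one. Add the missing mass to the empty set, so that $w$ is a probability. For $J\subset S$,

$$E_Q(\phi_S-\phi_J)^2=w\{D:D\subset S,\ D\not\subset J\}.$$

Let $S$ be the range of $\pi$, and put $\delta=\tau^4/(64\Lambda)$. Call $S$ *good* if the last quantity is at most $\delta$ for some $J\subset S$ with $|J|\le M$.

To bound the chance that $S$ is not good, draw $D_1,\dots,D_{M+1}$ from $w$, independently of each other and of $S$. Let $E$ be the event that some partial union $D_1\cup\dots\cup D_l$ has more than $M$ elements, and that the first such union lies in $S$. Conditioning on the draws gives $\Pr(E)\le(s'/p')^{M+1}$.

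Suppose $S$ is not good. While the current union lies in $S$ and has at most $M$ elements, the next draw enlarges it inside $S$ with probability greater than $\delta$. At most $M+1$ such steps are needed, so $\Pr(E\mid S)\ge\delta^{M+1}$. Therefore

$$\Pr(S\text{ is not good})\le\{s'/(p'\delta)\}^{M+1}. \tag{13}$$

Now let $S$ be good, with corresponding set $J$. We have $E_{P_\pi}\phi=E_{P_\pi}\phi_S$. Splitting according to whether $L>\Lambda$ and using the Cauchy–Schwarz inequality,

$$E_{P_\pi}|\phi_S-\phi_J|\le\tau^2/8+\sqrt{\Lambda\delta}=\tau^2/4 .$$

So $\sqrt{E_{P_\pi}\phi}$ is within $\tau/2$ of $\sqrt{E_{P_\pi}\phi_J}$. Since $0\le\phi_J\le1$, the first assumption and the triangle inequality put the latter within $\tau/2$ of $\sqrt{E_Q\phi_J}=\sqrt{E_Q\phi}$. Thus $E_Q\phi$ is an admissible answer under $P_\pi$.

Let the oracle answer $E_Q\phi$ whenever this is admissible, and truthfully otherwise. Fix the random seed of the algorithm and run it on the answers $E_Q\phi$. The resulting queries and output do not depend on $\pi$. If $S$ is good for all these queries, the actual run has the same output. That output contains $\pi(1)$ with probability at most $d/p'$. A union bound over (13) completes the proof. □

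*Proof of Theorem 5* In (a) and (b), choose $m$ attaining the minimum in (1). Let $\mathcal H$ consist of the predictors with coefficients $\beta_m,\dots,\beta_s$. Let $O$ consist of $Y$, $W$ and the $m-1$ stronger predictors. The members of $\mathcal H$ are placed among the remaining $p'=p-m+1\ge p/2$ columns. Put $t=t_{m-1}$, and let $V'$ be the standardized contribution of $\mathcal H$ to $Z$.

**Step 1. Part (a).** Any $M$ or fewer members of $\mathcal H$ have squared coefficients summing to some $u\le M\beta_m^2$. By Lemma 2, their mutual information with $O$ is at most $Cu(t+u)^{k-1}\le CM^k\Delta$. Mutual information bounds the squared Hellinger distance, so the first assumption of Lemma 3 holds when $\tau^2\ge C\Delta$.

The likelihood ratio is $L=\varrho(V'\mid O)/\varphi(V')$, where $\varrho$ is the conditional density of $V'$ given $O$. Its logarithmic derivative at $V'$ is $\sqrt{1-t}\,\partial_z\log g(Y\mid Z)-V'$. A density is bounded by its total variation, so

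$$E\varrho(V'\mid O)\le E\int|\partial_x\varrho(x\mid O)|\,dx\le\sqrt{\mathcal I}+1 .$$

Also $P\{\varphi(V')<a\}\le\sqrt{2\pi}\,a$ for $a>0$. Hence

$$P(L>\Lambda)\le P\{\varrho(V'\mid O)>\sqrt\Lambda\}+P\{\varphi(V')<1/\sqrt\Lambda\}\le C/\sqrt\Lambda .$$

The second assumption thus holds with $\Lambda=C\tau^{-4}$. Lemma 3, together with $s\le1/\Delta$ and $\tau^8\ge\Delta^4$, gives (a).

**Step 2. Part (b).** Put $a=4M/\epsilon$. If $t_m>1/(4a)$, then $\beta_s^2\le(4a)^{k-1}\Delta$. For small $c$ and large $p$, Theorem 4(a) gives the first alternative. Assume from now on that $t_m\le1/(4a)$.

Expand $F$ in Hermite polynomials of the $np'$ entries of the remaining columns, with coefficients depending on $\mathbf O=(O_1,\dots,O_n)$. The law of $\mathbf O$ is the same under $\mathbb Q$ and under every placement. By the Cauchy–Schwarz inequality,

$$|E_{\mathbb P}F-E_{\mathbb Q}F|^2\le\operatorname{var}_{\mathbb Q}(F)\,\Sigma,\qquad \Sigma=\sum_{1\le|\alpha|\le M\log p}E\big[\{E_{\mathbb P}(H_\alpha\mid\mathbf O)\}^2\big].$$

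Let $e,e'$ be the unit coefficient vectors of $\mathcal H$ under two independent placements. Apply (11) to each observation and use the multinomial theorem. This gives

$$\Sigma=E\sum_{1\le i\le M\log p}\theta_i\,(e^\top e')^i,$$

where $\theta_i\ge0$ is the coefficient of $x^i$ in $\{1+\Psi_t(x)\}^n$.

Suppose the two placements share $l$ positions. This has probability at most $(s^2/p')^l\le(2p^{-\epsilon})^l$, and it implies $|e^\top e'|\le2l\beta_m^2$. For $l=0$ the inner sum is zero. For $l\ge1$, take $x=2a\beta_m^2\le1/2$. By Lemma 1, the inner sum is at most

$$\max(1,l/a)^{M\log p}\{1+\Psi_t(x)\}^n\le p^{Ml/a}\exp\{C(2a)^kn\Delta\}\le p^{\epsilon l/4}p^{\epsilon/4},$$

provided $c$ is small. Therefore $\Sigma\le p^{\epsilon/4}\sum_{l\ge1}(2p^{-3\epsilon/4})^l\le4p^{-\epsilon/2}$ for large $p$. This is the second alternative.

**Step 3. Part (c).** We use the classical parity construction (Blum et al. 1994). Let $Z=(W^\top,X_{\pi(1)},\dots,X_{\pi(h)})^\top$. Let $Y$ encode the signs of $Z_1,\dots,Z_q$ and the product of the signs of the other $h$ coordinates. No direction is redundant, and $\sigma=b_{\min}=1$. Any $h-1$ active predictors are independent of $O=(Y,W)$, and $L\le2$. Apply Lemma 3 with $M=h-1$ and $\Lambda=2$. □
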